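# The price of interlacing in regularized randomized iterative algorithms for factorized linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured solutions of a factorized linear system $ABx=b$ can be computed by interlacing a randomized solver for $Ay=b$ with the regularized randomized Kaczmarz algorithm for $Bx=y$. Interlacing needs no stopping rule for the first subsystem, and the known convergence estimates suggest that it costs nothing. We show that it can square the iteration count. Let $\kappa=\|A\|_{\rm F}^2/\sigma_{\min}^2(A)$. Even when $B$ has orthonormal rows, the interlaced sparse Kaczmarz algorithm can need order $\kappa^2$ iterations per digit of accuracy, while solving the subsystems in turn needs order $\kappa$. No prescribed ordering of the steps or damping of the second solver lowers the exponent. A slowdown occurs for every sufficiently ill-conditioned $A$ with at least three columns, for a suitable tight frame $B$. We prove matching upper bounds for the Kaczmarz version, and we show that a parameter-free reset of the dual variable removes the loss.

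## 1 Introduction

Consider the factorized linear system $ABx=b$, where
$$A\in\mathbb R^{m\times\ell},\quad B\in\mathbb R^{\ell\times n},\quad \operatorname{rank}(A)=\operatorname{rank}(B)=\ell,\quad b\in\mathbb R^m .$$
Given a strongly convex function $f:\mathbb R^n\to\mathbb R$, we seek the solution $x_\star$ of
$$\text{minimize } f(x)\quad\text{s.t.}\quad x\in\operatorname*{argmin}_{z}\|b-ABz\|_2. \tag{1}$$
The main example is the sparsity-promoting function
$$f(x)=\tfrac12\|x\|_2^2+\lambda\|x\|_1,\qquad\lambda>0. \tag{2}$$

The *two-stage method* first treats $Ay=b$ by the randomized Kaczmarz (RK) algorithm [14] or the randomized Gauss–Seidel (RGS) algorithm [8]. It then applies the regularized randomized Kaczmarz (RRK) algorithm [11, 13] to $Bx=y$. For the function (2), RRK is called the randomized sparse Kaczmarz (RSK) algorithm.

To avoid deciding when the first stage should end, Ma, Needell, and Ramdas [10] alternated single steps of two Kaczmarz solvers, obtaining RK-RK for $f=\frac12\|\cdot\|_2^2$. Du [4] extended this idea to (1) with the RK-RRK and RGS-RRK algorithms. He proved linear convergence with a factor arbitrarily close to the larger of the factors guaranteed for the two stages.

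These results compare upper bounds. The guaranteed factor for RRK is a worst case over all dual vectors. For (2), its explicit estimates [7, 13] involve all column submatrices of $B$, and RSK started from zero can be much faster than they predict. This leaves a basic question: *how much slower than the two-stage method can the interlaced algorithm actually be?*

Some related comparisons are known. For unregularized least squares, Dumitrescu [5] argued that running coordinate descent and RK in turn takes fewer operations than the randomized extended Kaczmarz algorithm. Upper bounds for gradient methods with decaying errors were given by Schmidt, Le Roux, and Bach [12], and for simultaneous learning and optimization by Ahmadi and Shanbhag [1]. We know of no earlier lower bound that separates the interlaced and two-stage methods for (1).

In this paper we answer the question in terms of $\kappa=\|A\|_{\rm F}^2/\sigma_{\min}^2(A)$, which governs the cost of the first stage.

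- RK-RSK can need order $\kappa^2$ iterations per digit on problems where both the two-stage method and RK-RK need order $\kappa$. No prescribed schedule of steps lowers the exponent 2 (Theorem 4.1).
- For every $A$ with $\kappa\gg\ell\ge3$, there is a tight frame $B$ for which RK-RSK, or RGS-RSK, stalls until an iteration of order $\kappa^2/\ell$. In a suitable range of $\kappa$, the columns of $B$ can have unit norm (Theorem 4.2).
- For RK these lower bounds are attained by upper bounds of the same order (Theorems 3.2 and 3.5).
- Resetting the dual variable at iterations $1,2,4,\dots$ restores the order $\kappa$ and still needs no stopping rule for the first stage (Theorem 3.6).

Section 2 fixes notation and recalls the algorithms. Section 3 proves the upper bounds and presents the restarted algorithm. Section 4 gives the two lower-bound examples, and section 5 concludes.

## 2 Preliminaries

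### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $B_{i,:}$ and $B_{:,j}$ for rows and columns, and $A^\dagger$ for the pseudoinverse. For an index set $\mathcal S$, the symbols $B_{\mathcal S}$ and $x_{\mathcal S}$ denote the corresponding columns and entries. Soft shrinkage $S_\lambda(t)=\max\{|t|-\lambda,0\}\operatorname{sgn}(t)$ acts entrywise. We set
$$\alpha=1-1/\kappa,\qquad F=\|B\|_{\rm F}^2,\qquad T=\kappa/F,\qquad y_\star=A^\dagger b .$$
Then $\kappa\ge\ell$, and the constraint in (1) is $Bx=y_\star$.

Throughout, *$f$ is $1$-strongly convex and every row of $B$ has norm at least $1$.* This can be arranged by scaling $f$ and replacing $(A,B)$ by $(A/c,cB)$. Neither operation changes $\kappa$ or the iterates $x^{(k)}$ of the algorithms in [4].

### 2.2 The dual function

The conjugate $f^*$ has a $1$-Lipschitz gradient, and $x=\nabla f^*(z)$ is equivalent to $z\in\partial f(x)$; see [3]. For (2) we have $\nabla f^*=S_\lambda$. Define the convex function
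$$g(u)=f^*(B^\top u)-\langle u,y_\star\rangle+f(x_\star),\qquad u\in\mathbb R^\ell .$$
With $z=B^\top u$ and $x=\nabla f^*(z)$, its value is a Bregman distance:
$$g(u)=f(x_\star)-f(x)-\langle z,x_\star-x\rangle\ge\tfrac12\|x-x_\star\|^2,\qquad \nabla g(u)=B(x-x_\star). \tag{3}$$
A vector $v$ with $g(v)=0$, equivalently $B^\top v\in\partial f(x_\star)$, is a *dual solution*. One always exists. Conversely, if $x=\nabla f^*(B^\top v)$ satisfies $Bx=y_\star$, then $x=x_\star$ and $v$ is a dual solution.

### 2.3 The RK and RGS algorithms

An RK step, used when $b\in\operatorname{range}(A)$, draws a row of $A$ with probability proportional to its squared norm. An RGS step draws a column in the same way. The respective updates are
$$y\leftarrow y-\frac{A_{j,:}y-b_j}{\|A_{j,:}\|^2}A_{j,:}^\top,\qquad\qquad y\leftarrow y+\frac{A_{:,j}^\top(b-Ay)}{\|A_{:,j}\|^2}I_{:,j}.$$
Start from $y^{(0)}=0$ and put $e^{(k)}=y^{(k)}-y_\star$. By [14] and [8] (see also [4, section 2]),
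$$\mathbb E\|e^{(k)}\|^2\le\Gamma^2\alpha^k, \tag{4}$$
with $\Gamma=\|y_\star\|$ for RK and $\Gamma=\|A^\dagger\|\|Ay_\star\|$ for RGS. Averaging either update gives
$$\mathbb E\,e^{(k)}=-\bigl(I-A^\top A/\|A\|_{\rm F}^2\bigr)^k y_\star. \tag{5}$$

### 2.4 The interlaced algorithms

> **Algorithm 1:** RK-RRK and RGS-RRK [4]
>
> **Initialize:** $y^{(0)}=0$, $z^{(0)}=0$, $x^{(0)}=\nabla f^*(0)$.
>
> **for** $k=1,2,\dots$ **do**
> 1. Obtain $y^{(k)}$ from $y^{(k-1)}$ by one RK step or one RGS step.
> 2. Draw $i_k=i$ with probability $\|B_{i,:}\|^2/F$.
> 3. Set $z^{(k)}=z^{(k-1)}-\dfrac{B_{i_k,:}x^{(k-1)}-y^{(k)}_{i_k}}{\|B_{i_k,:}\|^2}B_{i_k,:}^\top$ and $x^{(k)}=\nabla f^*(z^{(k)})$.

As in [11, 13], we view step 3 as a dual coordinate step. Let $r^{(k)}=B(x^{(k)}-x_\star)$. Then $z^{(k)}=B^\top u^{(k)}$, where $u^{(0)}=0$ and
$$u^{(k)}=u^{(k-1)}+\frac{e^{(k)}_{i_k}-r^{(k-1)}_{i_k}}{\|B_{i_k,:}\|^2}\,I_{:,i_k}. \tag{6}$$
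We write $D_k=g(u^{(k)})$.

Recursion (6) shows the source of the difficulty. The dual variable adds up the errors $e^{(k)}$, whose sum can be of order $\kappa\|y_\star\|$ by (5). While an entry of $z^{(k)}$ stays below the threshold $\lambda$, it produces no residual to oppose this accumulation. Control theory calls such an effect integrator windup [2].

## 3 Upper bounds and the restarted algorithm

In sections 3.1 and 3.2, $\{e^{(k)}\}_{k\ge1}$ may be any sequence that satisfies (4) and is independent of $\{i_k\}$. Let $\mathbb E_{k}$ denote expectation conditioned on this whole sequence and on $i_1,\dots,i_k$. For a given $v\in\mathbb R^\ell$, set
$$R=(\|v\|^2+4D_0)^{1/2},\qquad W=2\Gamma\,(T+\sqrt T).$$
The quantity $W$ bounds the windup.

### 3.1 General objective functions

The following lemma combines a standard type of potential for coordinate descent [9] with a summation of errors in the spirit of [12]. Estimates like (7) for noisy data appear in [13].

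**Lemma 3.1.** *For $k\ge1$,*
$$\mathbb E_{k-1}D_k\le D_{k-1}+\frac{\|e^{(k)}\|^2-\|r^{(k-1)}\|^2}{2F}. \tag{7}$$
*For any $v$, define*
$$V_k=\|u^{(k)}-v\|^2+4D_k+\frac2F\sum_{j=0}^{k-1}\Bigl(\langle r^{(j)},u^{(j)}-v\rangle+g(v)\Bigr).$$
*The $j$th summand is at least $D_j$, and*
$$\mathbb E V_k\le\Bigl(\sqrt{R^2+2kg(v)/F}+W\Bigr)^2. \tag{8}$$
*If $v$ is a dual solution, then for every $\varrho>0$,*
$$\mathbb P\Bigl(\sup_k\|u^{(k)}-v\|>\varrho\Bigr)\le (R+W)^2/\varrho^2. \tag{9}$$

*Proof.* Write $u,r,e$ for $u^{(k-1)},r^{(k-1)},e^{(k)}$, and let $L_i=\|B_{i,:}\|^2$. If $i_k=i$, the step in (6) is $s=(e_i-r_i)/L_i$. The Lipschitz property of $\nabla f^*$ gives
$$D_k\le D_{k-1}+sr_i+\tfrac12L_is^2=D_{k-1}+\frac{e_i^2-r_i^2}{2L_i}.$$
Averaging with weights $L_i/F$ proves (7).

The claim about the summands follows from the convexity of $g$. In particular, $V_k\ge\|u^{(k)}-v\|^2$. Since $L_i\ge1$,
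$$\mathbb E_{k-1}\|u^{(k)}-v\|^2\le\|u-v\|^2+\frac2F\langle e-r,u-v\rangle+\frac2F\bigl(\|e\|^2+\|r\|^2\bigr).$$
Adding four times (7) cancels $\|r\|^2$ and yields
$$\mathbb E_{k-1}V_k\le\bigl(\sqrt{V_{k-1}}+a_k\bigr)^2+c_k,\qquad a_k=\frac{\|e^{(k)}\|}F,\quad c_k=\frac{4\|e^{(k)}\|^2+2g(v)}F .$$

Fix $k$, and for $0\le j\le k$ put
$$Z_j=\Bigl(V_j+\sum_{i=j+1}^kc_i\Bigr)^{1/2}+\sum_{i=j+1}^ka_i .$$
All $a_i$ and $c_i$ are fixed under our conditioning. Minkowski's inequality therefore gives
$$(\mathbb E_{j-1}Z_j^2)^{1/2}\le\Bigl(\bigl(\sqrt{V_{j-1}}+a_j\bigr)^2+\sum_{i=j}^kc_i\Bigr)^{1/2}+\sum_{i=j+1}^ka_i\le Z_{j-1}.$$
Thus $Z_j^2$ is a nonnegative supermartingale that dominates $V_j$. By (4), Minkowski's inequality, and the bounds $\sum_i\alpha^i\le\kappa$ and $\sum_i\alpha^{i/2}\le2\kappa$,
$$(\mathbb EZ_0^2)^{1/2}\le\sqrt{R^2+2kg(v)/F}+2\Gamma\sqrt T+2\Gamma T .$$
This proves (8). If $g(v)=0$, the maximal inequality for nonnegative supermartingales gives (9) on letting $k\to\infty$. ∎

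The next theorem needs neither an error bound nor the strong admissibility assumed in [4]. Its second part compares RK-RRK with the *actual* performance of RRK on exact data.

**Theorem 3.2.** (i) *For all $v\in\mathbb R^\ell$ and $k\ge1$,*
$$\mathbb ED_k\le2g(v)+\frac Fk\Bigl(R^2+\frac98W^2\Bigr). \tag{10}$$
(ii) *Suppose that the rows of $B$ have equal norms and $x^{(0)}=0$. Let $\widehat D_N$ be the Bregman distance after $N$ steps of RRK for $Bx=y_\star$ from $z=0$. Then RK-RRK satisfies*
$$\mathbb ED_k\le2\,\mathbb E\widehat D_N+\frac{2N+44\kappa^2}{k}\,D_0\qquad\text{for all }N,k\ge1 .$$

*Proof.* (i) By Lemma 3.1,
$$\sum_{j<k}\mathbb ED_j\le\tfrac F2\,\mathbb EV_k\le F(R^2+W^2)+2kg(v).$$
For $j<k$, (7) gives $\mathbb ED_k\le\mathbb ED_j+\frac{\Gamma^2}{2F}\sum_{i=j+1}^k\alpha^i$. Summing over $j$ and using $\sum_i i\alpha^i\le\kappa^2$, we get
$$k\,\mathbb ED_k\le\sum_{j<k}\mathbb ED_j+\frac{\Gamma^2\kappa^2}{2F}.$$
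The last term is at most $FW^2/8$, which proves (10).

(ii) Scale the rows to unit norm, so that $F=\ell\le\kappa$. Let $\widehat u$ be the dual iterate after $N$ steps of an independent exact-data run. Applying (8) to that run with $v=0$ and $\Gamma=0$ gives $\mathbb E\|\widehat u\|^2\le(4+2N/F)D_0$.

Take $v=\widehat u$ in (10) and average. Then $F\,\mathbb ER^2\le(8F+2N)D_0$. Also $\Gamma^2=\|Bx_\star\|^2\le2FD_0$ by (3), so
$$\tfrac98FW^2\le9\Gamma^2(\kappa^2/F+\kappa)\le36\kappa^2D_0 .$$
Since $8F\le8\kappa^2$, the claim follows. ∎

So if RRK reaches the relative accuracy $\varepsilon$ in $N$ steps, then RK-RRK reaches $3\varepsilon$ in $(2N+44\kappa^2)/\varepsilon$ steps. At fixed accuracy, squaring $\kappa$ is the worst that interlacing can do.

### 3.2 Sparse solutions

For the function (2), we obtain a linear rate under a standard condition from sparse recovery.

**Definition 3.3.** Let $x_\star\ne0$ have support $\mathcal S$. A dual solution $v$ is a *certificate with margin $\xi>0$* if $B_{\mathcal S}$ has full column rank and $|(B^\top v)_j|\le\lambda-\xi$ for all $j\notin\mathcal S$.

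Given such a certificate, let $\mu=\min_{j\in\mathcal S}|(x_\star)_j|$, $\sigma_{\mathcal S}=\sigma_{\min}(B_{\mathcal S})$, and $c_B=\max_j\|B_{:,j}\|$. Define
$$K(\varrho)=F\Bigl(1+\frac{4\lambda}\mu\Bigr)\Bigl(\frac1{\sigma_{\mathcal S}}+\Bigl(1+\frac{c_B}{\sigma_{\mathcal S}}\Bigr)\frac\varrho\xi\Bigr)^2 .$$
The next lemma adapts the stability argument of Grasmair, Haltmeier, and Scherzer [6].

**Lemma 3.4.** *Let $v$ be a certificate with margin $\xi$. For $u\in\mathbb R^\ell$, put $x=S_\lambda(B^\top u)$, $h=x-x_\star$, and $r=Bh$. Then*
$$\xi\|h_{\mathcal S^c}\|_1\le\langle r,u-v\rangle. \tag{11}$$
*If $\|u-v\|\le\varrho$, then $g(u)\le K(\varrho)\|r\|^2/(2F)$.*

*Proof.* We have $\langle r,u-v\rangle=\sum_jh_j(B^\top u-B^\top v)_j$. Each term is nonnegative because $S_\lambda$ is nondecreasing. If $j\notin\mathcal S$ and $h_j\neq0$, then $|(B^\top u)_j|>\lambda$, so the term is at least $\xi|h_j|$. This proves (11).

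Now let $\|u-v\|\le\varrho$. Then
$$\|h_{\mathcal S^c}\|_1\le\varrho\|r\|/\xi,\qquad \sigma_{\mathcal S}\|h_{\mathcal S}\|\le\|r\|+c_B\|h_{\mathcal S^c}\|_1. \tag{12}$$
Write $B^\top u=x+\lambda\pi$ with $\pi\in\partial\|x\|_1$. By (3),
$$g(u)=\tfrac12\|h\|^2+\lambda\sum_{j\in\mathcal S}\bigl(|(x_\star)_j|-\pi_j(x_\star)_j\bigr).$$
A summand vanishes if $x_j(x_\star)_j>0$. Otherwise $|h_j|\ge|(x_\star)_j|\ge\mu$, and the summand is at most $2h_j^2/\mu$. Hence $g(u)\le\frac12(1+4\lambda/\mu)\|h\|^2$. It remains to insert (12) into $\|h\|\le\|h_{\mathcal S}\|+\|h_{\mathcal S^c}\|_1$. ∎

**Theorem 3.5.** *Let $f$ be given by (2), let $v$ be a certificate, and let $0<\delta<1$. Put $K_1=\max\{\kappa,K((R+W)/\sqrt\delta)\}$. Then, for all $k\ge0$ and $\varepsilon>0$,*
$$\mathbb P\bigl(\|x^{(k)}-x_\star\|>\varepsilon\bigr)\le\delta+\frac{2D_0+k\Gamma^2/F}{\varepsilon^2}\,\exp(-k/K_1).$$

*Proof.* Let $\mathcal E_k$ be the event that $\|u^{(j)}-v\|\le(R+W)/\sqrt\delta$ for all $j\le k$. By (9), $\mathbb P(\mathcal E_k)\ge1-\delta$. Since $\mathcal E_k\subset\mathcal E_{k-1}$, (7) and Lemma 3.4 give
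$$\mathbb E[D_k1_{\mathcal E_k}]\le(1-1/K_1)\,\mathbb E[D_{k-1}1_{\mathcal E_{k-1}}]+\Gamma^2\alpha^k/(2F).$$
As $\alpha\le1-1/K_1$, induction yields
$$\mathbb E[D_k1_{\mathcal E_k}]\le\bigl(D_0+k\Gamma^2/(2F)\bigr)(1-1/K_1)^k.$$
The result follows from (3) and Markov's inequality. ∎

The only submatrix of $B$ whose conditioning enters this bound is $B_{\mathcal S}$. With all other parameters fixed, $K_1$ is of order $\kappa^2$.

### 3.3 The restarted algorithm

The term $\kappa^2$ comes from the early errors stored in $z^{(k)}$. We discard them by the familiar doubling trick, while leaving the first solver untouched. This differs from the restarts in [15], which keep the dual iterate and reset the acceleration.

> **Algorithm 2:** Restarted RK-RRK and RGS-RRK
>
> **Initialize:** as in Algorithm 1.
>
> **for** $k=1,2,\dots$ **do**
> 1. Carry out steps 1–3 of Algorithm 1.
> 2. If $k$ is a power of two, store $\bar x=x^{(k)}$, and then reset $z^{(k)}=0$ and $x^{(k)}=\nabla f^*(0)$.
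>
> **Output:** the most recently stored $\bar x$.

**Theorem 3.6.** *Let $\bar x$ be the output of Algorithm 2 after $k\ge2$ iterations.*

(i) *For every $f$ and every dual solution $v$,*
$$\mathbb E\|\bar x-x_\star\|^2\le\frac Fk\Bigl(8R^2+9W^2\exp\bigl(-k/(4\kappa)\bigr)\Bigr).$$
(ii) *In the setting of Theorem 3.5, let $K_0=\max\{\kappa,K(2R/\sqrt\delta)\}$. Then $\mathbb P(\|\bar x-x_\star\|>\varepsilon)\le2\delta$ whenever*
$$k\ge\max\Bigl\{16\kappa\log\frac WR,\ \ 4K_0\log\frac{R^2}{\delta\varepsilon^2}\Bigr\}.$$

*Proof.* The output was stored at an iteration $2t$, where $t>k/4$ is a power of two. It results from $t$ steps of (6), started at zero and driven by $e^{(t+1)},e^{(t+2)},\dots$. This sequence satisfies (4) with $\Gamma\alpha^{t/2}$ in place of $\Gamma$, so $W$ is replaced by $W\alpha^{t/2}$. Part (i) now follows from (10) and (3).

For (ii), the first condition on $k$ gives $W^2\alpha^{t/2}\le R^2$. In particular $W\alpha^{t/2}\le R$, so Theorem 3.5 applies to these $t$ steps with $K_1\le K_0$. Since $t\alpha^{t/2}\le\kappa$ and $\Gamma^2T\le W^2/4$, its prefactor satisfies
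$$2D_0+t\Gamma^2\alpha^t/F\le R^2/2+W^2\alpha^{t/2}/4\le R^2 .$$
The second condition gives $R^2\varepsilon^{-2}\exp(-t/K_0)\le\delta$. ∎

**Remark 3.7.** For given $y_\star$, the number $K(2R/\sqrt\delta)$ does not depend on $A$. Thus the cost per digit of Algorithm 2 is linear in $\kappa$. The same proof covers the two-stage method with $2t$ steps in the first stage and $t\ge k/4$ steps in the second, because $\mathbb E\|e^{(2t)}\|^2\le(\Gamma^2\alpha^t)\alpha^j$ for $j\le t$.

**Remark 3.8.** If $f=\frac12\|\cdot\|^2$ and $BB^\top$ is a multiple of $I$, then $\|r^{(k)}\|^2/(2F)=D_k/\ell$. Hence (7) gives $\mathbb ED_k\le(D_0+k\Gamma^2/(2F))\alpha^k$, in agreement with [10]. The matrices $B$ of the next section have this property. The slowdown there therefore needs both interlacing and regularization.

## 4 Worst-case examples

In both examples, $f$ is given by (2) and $x_\star=I_{:,1}$. We have not tried to optimize the constants.

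### 4.1 Example 1

One might hope to avoid windup by taking more RK steps than RSK steps, or by damping the RSK steps. Our first example rules out all such strategies that are fixed in advance.

A *schedule* is a deterministic infinite sequence of operations, applied from $y=0$ and $z=0$. Each operation is one of the following:

- an RK step for $Ay=b$;
- an RSK step for $Bx=y$ with the current $y$, in which the correction to $z$ is multiplied by a prescribed $\eta\in(0,1]$ that may vary from step to step.

Rows are drawn as before. RSK steps do nothing until the first RK step, so we assume that the first operation is an RK step. Let $G(k)\le k$ be the sum of the factors $\eta$ among the first $k$ operations. We require $G(k)\to\infty$, and write $x^{[k]}$ for the iterate after $k$ operations. For RK-RSK, $G(2k)=k$ and $x^{[2k]}=x^{(k)}$.

Let $\lambda=1$, $\kappa\ge16$, and let $J\ge32$ be an integer. Define $\varphi\in[\pi/6,\pi/4)$ by $\sin2\varphi=1-2/\kappa$, and set
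$$A=\begin{bmatrix}\cos\varphi&\sin\varphi\\ \sin\varphi&\cos\varphi\end{bmatrix},\qquad B=\begin{bmatrix}1&0&0&\cdots&0\\0&2/J&1/J&\cdots&1/J\end{bmatrix},\qquad b=A_{:,1}, \tag{13}$$
where the entry $1/J$ appears $J^2-4$ times. The squared singular values of $A$ are $1\pm\sin2\varphi$, so $\kappa$ has its usual meaning. Also $BB^\top=I$ and $y_\star=(1,0)^\top$.

The vector $v=(2,0)^\top$ is a certificate for $x_\star=I_{:,1}$, with
$$\xi=\mu=\sigma_{\mathcal S}=c_B=\Gamma=1,\qquad F=2,\qquad R^2=10 .$$
Fix a failure probability. By section 3, the following iteration counts suffice for accuracy $\varepsilon<1$, uniformly in $J$:

- $O(\kappa\log(\kappa/\varepsilon))$ for Algorithm 2 and for the two-stage method;
- $O(\kappa^2\log(\kappa/\varepsilon))$ for RK-RSK.

**Theorem 4.1.** (i) *Let $\kappa\ge2^{14}$ be a multiple of $512$, and let $J=\kappa/512$. With probability at least $1-\exp(-\kappa/64)$, RK-RSK applied to (13) satisfies*
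$$\|x^{(k)}-x_\star\|\ge\exp\bigl(-5\cdot512^2\,k/\kappa^2\bigr)\qquad\text{for all }k\ge\kappa/8 .$$
(ii) *For every schedule and every $\theta\in(1,2)$, there is a sequence of problems (13) with $\kappa\to\infty$ on which, with probability tending to one,*
$$\|x^{[k]}-x_\star\|\ge\tfrac12\qquad\text{for all }\kappa/4\le k\le\kappa^\theta .$$

*Proof.* Fix a schedule and an integer $t$ with $G(t)\ge2048$. Take $\kappa=4t$ and $J=\lfloor G(t)/64\rfloor$. We claim that, with probability at least $1-\exp(-G(t)/8)$,
$$x^{[k]}_2\ge\exp\bigl(-5G(k)/J^2\bigr)\qquad\text{for all }k\ge t. \tag{14}$$

We begin with the first solver. An RK step projects $e=y-y_\star$ onto the line spanned by one of the unit vectors $(-\sin\varphi,\cos\varphi)^\top$ and $(-\cos\varphi,\sin\varphi)^\top$. Their inner product is $1-2/\kappa$. Each has second entry at least $1/2$, and inner product at least $1/2$ with the initial error $(-1,0)^\top$. After $j\ge1$ RK steps we therefore have, for every choice of rows,
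$$y_2=e_2\ge\tfrac14(1-2/\kappa)^{j-1}.$$
Thus $y_2\ge0$ always, and $y_2\ge1/8$ at every RSK step among the first $t$ operations.

Next let $\omega$ be the second entry of the dual variable $u$. It changes only in RSK steps that draw row 2, and then
$$\omega\leftarrow\omega-\eta\psi(\omega)+\eta y_2,\qquad \psi(\omega)=\frac4{J^2}S_{J/2}(\omega)+\Bigl(1-\frac4{J^2}\Bigr)S_J(\omega).$$
Moreover, $x_2=(2/J)S_{J/2}(\omega)$.

For $\omega\le J$ we have $\psi(\omega)\le2/J\le1/16$. So during the first $t$ operations, each such step increases $\omega$ by at least $\eta/16$ until $\omega$ reaches $J$. Row 2 is drawn with probability $1/2$. By Hoeffding's inequality and $\sum\eta^2\le G(t)$, the factors $\eta$ of the steps on row 2 add up to at least $G(t)/4$, except with probability $\exp(-G(t)/8)$. Since $G(t)/64\ge J$, outside this exceptional event we have $\omega\ge J$ at some time up to $t$.

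The function $\psi$ is nondecreasing and $1$-Lipschitz, so the map $\omega\mapsto\omega-\eta\psi(\omega)$ is nondecreasing. On $[J/2,J]$, this map multiplies $\omega-J/2$ by $1-4\eta/J^2\ge\exp(-5\eta/J^2)$. Since $y_2\ge0$, induction from the first time at which $\omega\ge J$ gives
$$\omega-J/2\ge(J/2)\exp\bigl(-5G(k)/J^2\bigr)$$
after $k\ge t$ operations. This proves (14).

Part (i) is the case $t=\kappa/4$ and $G(t)=\kappa/8$ of (14).

For (ii), choose $\theta'\in(\theta,2)$. We show that
$$\liminf_{t\to\infty}\frac{G(\lfloor t^{\theta'}\rfloor)}{G(t)^2}=0. \tag{15}$$
Otherwise there are $c>0$ and $t_0$ such that $cG(t_0)\ge2$ and $G(\lfloor t^{\theta'}\rfloor)\ge cG(t)^2$ for all $t\ge t_0$. Put $t_{j+1}=\lfloor t_j^{\theta'}\rfloor$. Then
$$2^{2^j}\le cG(t_j)\le ct_j\le c\,t_0^{(\theta')^j}\qquad\text{for all }j,$$
which is impossible because $\theta'<2$.

Take a sequence of $t$ along which the ratio in (15) tends to zero. For large $t$ we have $\kappa^\theta=(4t)^\theta\le\lfloor t^{\theta'}\rfloor$. Hence the right side of (14) tends to one uniformly for $k\le\kappa^\theta$. ∎

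### 4.2 Example 2

Example 1 uses a special $A$, and its $B$ has columns of very different lengths. The next theorem shows that a slowdown requires neither feature. Here we take $\Gamma=1$ for RK and $\Gamma=\|A\|\|A^\dagger\|$ for RGS, so that (4) holds whenever $\|y_\star\|=1$.

**Theorem 4.2.** *Let $A$ be any matrix of full column rank $\ell\ge3$ with $\kappa\ge100\ell$, and let $0<\lambda\le1$. There are $B$ and $b$ with the following properties.*

(i) *$BB^\top=\beta I$ with $2\le\beta\le5$, and $x_\star=I_{:,1}$ has a certificate with $\xi=\lambda/2$, $\mu=\sigma_{\mathcal S}=c_B=1$, and $R^2\le10$.*

(ii) *The iterates of RK-RSK, respectively RGS-RSK, satisfy*
$$\|\mathbb E\,x^{(k)}-x_\star\|\ge\lambda\qquad\text{for all }\ \kappa\le k\le\frac{\kappa^2}{8000\,\lambda^2\ell}.$$

*If $350\,\Gamma^2\kappa\le\lambda\ell^{3/2}$, then $B$ can be chosen with unit-norm columns and $n\le5\ell$.*

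*Proof.* We first choose $\beta\in[2,5]$ and a power of two $M\ge2\ell$ such that, with $F=\beta\ell$ and $T=\kappa/F$,
$$\tau:=\sqrt{\beta/M}\le\frac\lambda{560\,\Gamma^2T}. \tag{16}$$
In general, take $\beta=2$ and $M$ large. If $350\Gamma^2\kappa\le\lambda\ell^{3/2}$, take instead $M<4\ell$ and $\beta=(M+3)/\ell$. In this second case, (16) follows from $\tau^2\le3/(2\ell)$ and $T\le\kappa/(2\ell)$. In both cases $T\ge20$, and we set $\sigma=20\lambda/T\le1$.

Let $w_1$ and $w_2$ be orthonormal right singular vectors of $A$ for its smallest and largest singular values. Complete
$$q_1=(w_1+w_2)/\sqrt2,\qquad q_2=(w_2-w_1)/\sqrt2$$
to an orthogonal matrix $Q=[q_1,\dots,q_\ell]$. Let $H$ consist of $\ell$ rows of a Hadamard matrix of order $M$. Put
$$d=(1,\,2\sigma^2,\,2-2\sigma^2,\,0,\dots,0),\qquad \Lambda=\operatorname{diag}\bigl(\sqrt{(\beta-d_i)/M}\bigr),$$
and define
$$B=\Bigl[\,q_1,\ \ \sigma q_2+\sqrt{1-\sigma^2}\,q_3,\ \ \sigma q_2-\sqrt{1-\sigma^2}\,q_3,\ \ Q\Lambda H\,\Bigr],\qquad b=Aq_1 .$$

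(i) We have $BB^\top=Q(\operatorname{diag}(d)+M\Lambda^2)Q^\top=\beta I$ and $y_\star=q_1$. The first three columns have unit norm. The others have squared norm $(\beta\ell-3)/M\le1$, with equality in the second case, where also $n=M+3\le5\ell$. These other columns have inner product at most $\tau$ in absolute value with each $q_i$.

For $v=(1+\lambda)q_1$, the first entry of $B^\top v$ is $1+\lambda$. All its other entries are at most $2\tau\le\lambda/2$ in absolute value. So $v$ is a certificate for $x_\star=I_{:,1}$ with margin $\lambda/2$, and $R^2=(1+\lambda)^2+4(\frac12+\lambda)\le10$.

(ii) Put
$$\omega_k=\mathbb E\langle q_2,u^{(k)}\rangle,\qquad s_k=\mathbb E\bigl[x^{(k)}_2+x^{(k)}_3\bigr],\qquad \zeta_k=\frac\tau F\,\mathbb E\|x^{(k)}_{\mathcal S^c}\|_1 .$$
Since $z_2+z_3=2\sigma\langle q_2,u\rangle$ and $|S_\lambda(t)-t|\le\lambda$,
$$|s_k-2\sigma\omega_k|\le2\lambda. \tag{17}$$
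By (6), $\mathbb Eu^{(k)}=\mathbb Eu^{(k-1)}+\mathbb E[e^{(k)}-r^{(k-1)}]/F$. By the form of $B$, $\mathbb E\langle q_2,r^{(k)}\rangle\le\sigma s_k+F\zeta_k$. With $\rho=1-2\sigma^2/F\in(0,1)$, we obtain
$$\omega_k\ge\rho\,\omega_{k-1}+\frac{\langle q_2,\mathbb Ee^{(k)}\rangle}F-\frac{2\sigma\lambda}F-\zeta_{k-1}. \tag{18}$$

To estimate the forcing term, let $\alpha_1=1-\|A\|^2/\|A\|_{\rm F}^2\in[0,1-1/\ell]$. By (5), $\langle q_2,\mathbb Ee^{(j)}\rangle=\frac12(\alpha^j-\alpha_1^j)\ge0$. For $k\ge\kappa$ we have $\alpha^k\le0.37$, so
$$\frac1F\sum_{j=1}^k\langle q_2,\mathbb Ee^{(j)}\rangle\ge\frac{0.63(\kappa-1)-(\ell-1)}{2F}\ge\frac T4 .$$

To estimate the last term, note that $T\ge20$ and $\Gamma\ge1$ imply $(R+W)^2\le7\Gamma^2T^2$. By (11), (8), and (16),
$$\sum_{j<k}\zeta_j\le\frac\tau\lambda\cdot\frac2F\sum_{j<k}\mathbb E\langle r^{(j)},u^{(j)}-v\rangle\le\frac{7\tau\Gamma^2T^2}\lambda\le\frac T{80}.$$

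Now let $k$ lie in the stated range. Since $F\le5\ell$, we have $k\le F/(4\sigma^2)$. Therefore $\rho^k\ge1/2$ and $2\sigma\lambda k/F\le T/40$. Unrolling (18) from $\omega_0=0$ gives
$$\omega_k\ge\frac T8-\frac T{40}-\frac T{80}=\frac{7T}{80}.$$
By (17), $s_k\ge\frac72\lambda-2\lambda=\frac32\lambda$. Thus $\|\mathbb Ex^{(k)}-x_\star\|\ge s_k/\sqrt2\ge\lambda$. ∎

**Remark 4.3.** For $\lambda=1$, the expected error throughout the range in (ii) is at least that of the initial guess $x^{(0)}=0$. On the same problem, Theorem 3.6(i) gives Algorithm 2 a mean square error $O(\ell/k)$ once $k\ge8\kappa\log(\Gamma\kappa)$. For RK with $\kappa$ a small multiple of $\ell^{3/2}$, the matrix $B$ is a unit-norm tight frame. There RK-RSK is still stalled after order $\ell^2$ iterations, while $O(\ell^{3/2}\log\ell)$ iterations suffice with restarts.

**Remark 4.4.** For RK, the bound (10) is sharp up to an absolute constant for every $A$ as in Theorem 4.2. Given $k\ge\max\{\kappa,\kappa^2/(8000\ell)\}$, apply that theorem with $\lambda^2=\kappa^2/(8000\ell k)$. Then (3) and (10) give
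$$\frac{\kappa^2}{16000\,\ell k}\le\mathbb ED_k\le\frac Fk\Bigl(R^2+\frac98W^2\Bigr)\le\frac{4\kappa^2}{\ell k}.$$

## 5 Concluding remarks

We have shown that interlacing RK with RSK can raise the cost per digit from order $\kappa$ to order $\kappa^2$. For problems with fixed certificate parameters, this is the worst possible loss. No prescribed schedule lowers the exponent, whereas resetting the dual variable at powers of two restores the linear dependence.

Our lower bounds are worst-case statements. They are consistent with the estimates in [4], because interlacing drives the dual variable into a region where the worst-case error bound is felt. They also leave room for the good behavior observed there on Gaussian factors. We have not determined the sharp dependence on $\Gamma$ for RGS. Exact line searches and schedules that adapt to observed residuals also remain to be studied.

## References

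[1] H. Ahmadi and U. V. Shanbhag. On the resolution of misspecified convex optimization and monotone variational inequality problems. arXiv:1408.5532.

[2] K. J. Åström and L. Rundqwist. Integrator windup and how to avoid it. *Proc. American Control Conference*, 1989.

[3] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[4] K. Du. Regularized randomized iterative algorithms for factorized linear systems. arXiv:2204.10722.

[5] B. Dumitrescu. On the relation between the randomized extended Kaczmarz algorithm and coordinate descent. *BIT*, 55, 2015.

[6] M. Grasmair, M. Haltmeier, and O. Scherzer. Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization. *Comm. Pure Appl. Math.*, 64, 2011.

[7] M.-J. Lai and W. Yin. Augmented $\ell_1$ and nuclear-norm models with a globally linearly convergent algorithm. *SIAM J. Imaging Sci.*, 6, 2013.

[8] D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. *Math. Oper. Res.*, 35, 2010.

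[9] Z. Lu and L. Xiao. On the complexity analysis of randomized block-coordinate descent methods. *Math. Program.*, 152, 2015.

[10] A. Ma, D. Needell, and A. Ramdas. Iterative methods for solving factorized linear systems. *SIAM J. Matrix Anal. Appl.*, 39, 2018.

[11] S. Petra. Randomized sparse block Kaczmarz as randomized dual block-coordinate descent. *An. Ştiinţ. Univ. Ovidius Constanţa Ser. Mat.*, 23, 2015.

[12] M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *Advances in Neural Information Processing Systems*, 24, 2011.

[13] F. Schöpfer and D. A. Lorenz. Linear convergence of the randomized sparse Kaczmarz method. *Math. Program.*, 173, 2019.

[14] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 15, 2009.

[15] L. Tondji, I. Necoara, and D. A. Lorenz. Acceleration and restart for the randomized Bregman–Kaczmarz method. arXiv:2310.17338.
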